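# Exact Max-Consensus over Noiseless Fading Channels: Tight Bounds for Random and for Optimal Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ agents with real-valued states can agree exactly on their maximum in the model of Molinari, Agrawal, Stańczak and Raisch. The channel is noiseless, has two time slots per iteration, and has unknown i.i.d. fading coefficients with a density. Consider the random topology $G(n,p)$ with $64\ln n/n\le p\le 1/2$, and worst-case initial states chosen independently of it. The optimal number of iterations for success with high probability is of order
$$\max\left\{\frac{\ln n}{\ln (np)},\ \frac{\ln n}{\ln(p^{-1}\ln n)}\right\}.$$
This is a constant for $p=n^{-\alpha}$ with fixed $0<\alpha<1$, but of order $\ln n/\ln\ln n$ for $p=1/2$. Additional links can therefore increase the optimal time. The lower bound covers all measurable protocols, and the matching protocol is anonymous and needs only $n$ and $p$. If a deadline has to be met with probability one, the best possible topology needs $\Theta(\log\log n)$ iterations.

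## I. Introduction

In a consensus problem, agents exchange information with their neighbors until they all hold the same value. In max-consensus, this value is the largest initial state. If each agent hears each neighbor separately, the number of iterations is at most the diameter of the network [2]. On a wireless medium, however, separate receptions cost up to $n$ time slots per iteration. Interference can remove this cost. With known gains, no noise, and suitable pre- and post-processing, one superposition delivers any function of the transmitted states [3].

Several protocols compute the maximum by using interference. An ideal channel is treated in [4]. The schemes of [5], [6] process binary expansions digit by digit, and [7] extends [6] to fast fading. Their duration depends on the number of digits that must be examined. For inputs of logarithmic length, [8] obtains $O(D\log n/\log\log n)$ rounds in networks of diameter $D$ whose receivers obtain the XOR of the messages. For collision channels, single-hop maximum finding is studied in [9] and broadcasting on random graphs in [10].

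The closest work is that of Molinari, Agrawal, Stańczak and Raisch [1]. They ask for exact agreement on a real maximum when each agent receives a weighted average with unknown weights. They propose two protocols based on broadcast authorizations, the second aimed at finite-time convergence. No bound on the number of iterations is given, and the gain over time division is measured by simulations on random topologies.

This paper determines, up to constant factors, the best time attainable in that model on Erdős–Rényi topologies and on freely designed ones. All results concern exact agreement on arbitrary real states under Assumption 1 below.

(i) Let $\rho$ be the largest number of simultaneous transmitters that can each be heard alone by some agent. On every topology, every protocol that succeeds with probability at least $1/2$ for all initial states needs at least $\ln(n/8)/\ln(8\rho)$ iterations (Theorem 1).

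(ii) On $G(n,p)$ with $64\ln n/n\le p\le1/2$, and for initial states independent of the topology, the optimal time has the order displayed in the abstract (Corollary 1 and Theorem 2). For $p=n^{-1/2}$ it is constant, whereas the protocols of [1] need $\Omega(\sqrt n/\ln n)$ iterations for some initial states (Proposition 2).

(iii) No topology and no protocol can guarantee max-consensus with probability one in fewer than $\log_2\log_3(3n)$ iterations. Some topology with at most $2n$ links achieves $O(\log\log n)$ (Theorems 3 and 4).

Several ideas come from parallel computation. Tournaments with all-pairs comparisons, and the use of Turán's theorem in a lower bound, are due to Valiant [11]; see also [12]. Random sampling for constant-time selection appears in [13]. The bookkeeping in Theorem 3 follows the lower bound for parallel machines in [14], and Lemma 1 plays the role of the Ramsey arguments in [14], [15]. The main new ingredient is Lemma 3, which makes such arguments applicable to an analog fading channel.

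Section II describes the system. Section III proves the general lower bound, and Section IV gives the protocol for random topologies. Section V treats guaranteed deadlines, and Section VI concludes.

### A. Notation

In the bidirectional graph $G(n,p)$, each pair of agents is linked independently with probability $p$. Whenever it is used, we assume that $n$ is large and that
$$64\ln n\le d:=np\le n/2 .\tag{1}$$
We put
$$\tau_1=\frac{\ln n}{\ln d},\qquad \tau_2=\frac{\ln n}{\ln(p^{-1}\ln n)},\qquad \tau=\max\{\tau_1,\tau_2\}.$$
Asymptotic statements are uniform over (1), and *with high probability* means with probability $1-o(1)$.

For a binomial variable $X$ with $N$ trials, we use the standard bounds

- $\Pr(X\le \mathbb EX/2)\le e^{-\mathbb EX/8}$,
- $\Pr(X\ge2\mu)\le e^{-\mu/3}$ for $\mu\ge\mathbb EX$,
- $\Pr(X\ge\mathbb EX+tN)\le e^{-2t^2N}$ for $t>0$.

## II. System Description

### A. Consensus in Multi-Agent Systems

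The agents $\mathcal N=\{1,\dots,n\}$, $n\geq2$, are the nodes of a directed graph $G$ without loops. Agent $i$ hears the agents in its neighborhood $N_i$ and has an initial state $x_i(0)\in[0,1]$. Let $x^*=\max_ix_i(0)$. The system *achieves max-consensus at iteration $T$* if $x_i(T)=x^*$ for all $i$.

The topology may be random. Unless stated otherwise, the initial vector is fixed before the topology is drawn.

### B. Wireless Multiple Access Channel

**Definition 1 (Channel).** In iteration $k=0,1,\dots$, agent $j$ sends a signal $\omega_j(k)\in\mathbb R^2$, one coordinate per time slot. Agent $i$ receives
$$z_i(k)=\sum_{j\in N_i}\xi_{ij}(k)\,\omega_j(k).\tag{2}$$

**Assumption 1.** The coefficients $\xi_{ij}(k)$ are i.i.d., have a density on $\mathbb R_{>0}$, and are unknown to the agents. There is no noise. The agents are synchronous and full-duplex.

This covers the Rayleigh and Rician channels of [1].

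**Definition 2 (Protocol).** Let $R$ be a random element, independent of the fading, that contains the topology and all coin tosses. The *view* of agent $i$ at iteration $k$ is $(x_i(0),z_i(0),\dots,z_i(k-1))$. A protocol specifies $\omega_i(k)$ and $x_i(k)$ as measurable functions of $i$, $k$, $R$ and this view.

The lower bounds thus allow identifiers, shared randomness, knowledge of the topology, and unlimited memory and power.

### C. Communication System

Our protocols need only the communication system of [1]. An agent is either silent or *broadcasts* a value $v\in[0,1]$. In the latter case it sends an affine image of $v$ in the first slot and a fixed positive pilot in the second. From the pilot, a receiver learns whether any neighbor is broadcasting. If so, it computes an average $u_i(k)$ of the values broadcast by its neighbors, with weights proportional to the fading coefficients.

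**Observation 1.** This system supports two operations.

1. *Beeping.* An agent beeps by broadcasting any value. A receiver learns whether at least one neighbor beeped.
2. *Testing unanimity.* Let the same broadcasts be made twice. If all broadcasting neighbors of $i$ send the same value, $i$ obtains that value both times. Otherwise the two averages differ almost surely.

For the last statement, note that if the values $v_j$ are not all equal, then $\sum_j\xi_{ij}(v_j-c)=0$ has probability zero for every $c$. We ignore the null event on which a test errs.

### D. Benchmark Protocols

The standard approach uses time division, with $n$ slots for each exchange between neighbors. Of the two protocols in [1], we use only the following common properties.

- (P1) Authorized agents broadcast their current states, and the others are silent. An agent that hears a broadcast sets $x_i(k+1)=\max\{x_i(k),u_i(k)\}$.
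- (P2) An agent whose state has never increased is authorized.

## III. A Lower Bound for Every Topology

### A. Key Idea

**Definition 3 (Spatial reuse).** $\rho(G)$ is the largest size of a set $B\subseteq\mathcal N$ such that every $j\in B$ has a receiver $i$ with $N_i\cap B=\{j\}$.

This is a full-duplex variant of open irredundance [16].

Once one nonzero signal arriving at a receiver is known exactly, the fading hides the fine details of all the others. Hence an iteration can be simulated from $\rho(G)$ exact initial states and some integer-valued messages. For suitable initial states, such messages cannot rank the agents that lie above all exactly known states. We prove this second fact first.

### B. The Referee

**Definition 4 (Referee).** A referee has a random seed $W$ and an initially empty *record*. The record consists of a discrete part $h$ and a list of real numbers. The referee performs a fixed finite sequence of steps of two kinds.

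- In a *poll*, each agent $j$ answers with an integer that is a measurable function of $W$, the record, $j$ and $x_j(0)$. The answers are appended to $h$.
- In an *opening*, the referee chooses $B\subseteq\mathcal N$ as a measurable function of $W$ and the record. It appends $B$ to $h$ and the states $x_j(0)$, $j\in B$, to the list.

Finally it names an agent, again as a measurable function of $W$ and the record. It *succeeds* if that agent has initial state $x^*$.

A finite tuple of integers counts as one answer. A referee is defined on all records: where inconsistent answers make a formula below meaningless, it uses a default value.

Given $\varepsilon_1,\dots,\varepsilon_n\in(0,1/n]$, let $U_1,\dots,U_n$ be uniform on $(0,1)$ and let $\pi$ be a uniform permutation of $\mathcal N$. These are independent of each other and of $W$. Put
$$v_l=\varepsilon_1U_1+\dots+\varepsilon_lU_l,\qquad x_j(0)=v_{\pi(j)}.\tag{3}$$
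We call $\pi(j)$ the *rank* of $j$. The *level* $\lambda$ is the largest rank opened so far, initially $0$. Agents of rank above $\lambda$ are *hidden*.

In the *ideal run*, every hidden agent answers each poll as if its state were $v_{\lambda+1}$. The other answers, and all opened states, are the true ones.

**Lemma 1.** For every referee and $\delta>0$, the numbers $\varepsilon_l$ can be chosen so that the true and ideal runs coincide with probability at least $1-\delta$.

*Proof.* For $0\le\lambda\le n-2$, let $E_\lambda$ be the event that, in some poll of the ideal run at level $\lambda$, a hidden agent would have answered differently with its true state. At levels $n-1$ and $n$ all answers are true. So the runs coincide if no $E_\lambda$ occurs.

Fix $\lambda$ and $\varepsilon_1,\dots,\varepsilon_{\lambda+1}$. Until its level exceeds $\lambda$, the ideal run is a function of $W,\pi,v_1,\dots,v_{\lambda+1}$. Its law up to that moment does not depend on the remaining $\varepsilon_l$. There are countably many discrete records. Choose a finite set $F$ of them that, with probability at least $1-\delta/(2n)$, contains the discrete record before each poll at level $\lambda$.

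For $h\in F$, let $\psi_{h,j}(y)$ be the answer that agent $j$ would give, with state $y$, in the poll following $h$. Set $\psi_{h,j}(y)=0$ if $y\notin[0,1]$ or if $h$ lists an opened agent of rank above $\lambda$. Then the function $\psi_{h,j}$ is determined by $W,\pi,v_1,\dots,v_\lambda$. Given these variables, $v_{\lambda+1}$ is uniform on an interval.

If $\psi:\mathbb R\to\mathbb Z$ is measurable and $V$ is uniform on an interval, then $\Pr(\psi(V+s)\ne\psi(V))\to0$ as $s\to0$. This follows by applying the continuity of translations in $L^1$ to finitely many level sets that cover most of the interval. By dominated convergence,
$$\Gamma(s):=\sum_{h\in F}\sum_{j}\Pr\big(\psi_{h,j}(v_{\lambda+1}+s)\ne\psi_{h,j}(v_{\lambda+1})\big)\to0 .$$
Choose $\sigma_\lambda>0$ with $\Gamma\le\delta/(2n^2)$ on $[0,\sigma_\lambda]$. For $l\ge\lambda+2$, the difference $v_l-v_{\lambda+1}$ is independent of $W,\pi,v_1,\dots,v_{\lambda+1}$. Hence, whenever $\sum_{l\ge\lambda+2}\varepsilon_l\le\sigma_\lambda$,
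$$\Pr(E_\lambda)\le\frac{\delta}{2n}+\sum_{l\ge\lambda+2}\mathbb E\,\Gamma(v_l-v_{\lambda+1})\le\frac\delta n .$$
Among the $\varepsilon_l$, the number $\sigma_\lambda$ depends only on $\varepsilon_1,\dots,\varepsilon_{\lambda+1}$. We may therefore set $\varepsilon_1=1/n$ and, successively, $\varepsilon_{\lambda+2}=\min\{\varepsilon_{\lambda+1},\sigma_\lambda/n\}$. ∎

**Lemma 2.** Consider a referee with $T$ openings, and let $\delta>0$.

(a) If each opening contains at most $r$ agents, $r\ge1$, then on some initial vector with distinct entries it succeeds with probability at most $\sqrt{2(8r)^T/(n+1)}+\delta$.

(b) If it always leaves at least two agents unopened, then on some such vector it fails with probability at least $2^{-nT-1}-\delta$.

*Proof.* By Lemma 1 and averaging over (3), it suffices to prove the bounds without $\delta$ for the ideal run, for arbitrary $\varepsilon_l$.

At any step, condition on $W$, on $v_1,\dots,v_n$, on the level $\lambda$, and on the identities of the agents of ranks $1,\dots,\lambda$. Permuting the ranks of the hidden agents changes nothing in the ideal run so far. Thus the run so far and the referee's next choice are determined, while the hidden ranks are uniformly distributed. Let $Z=n-\lambda$ be the number of hidden agents. At the end, the conditional probability of success is at most $1/\max\{1,Z\}$.

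(a) Let $Y=Z+1$, and let $Y'$ be its value after the next opening. For $1\le y<Y$, the event $Y'\le y$ requires one of the $\lfloor y\rfloor$ highest agents to be opened. This has probability at most $ry/Z\le2ry/Y$. The bound $2ry/Y$ is trivial for the other $y>0$. So, under the conditioning,
$$\mathbb E\,Y'^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{2r}{Yt^2}\Big\}\,dt=\sqrt{8r/Y}.$$
After $T$ openings, $\mathbb E\,Y^{-1/2}\le\sqrt{(8r)^T/(n+1)}$. Finally, $1/\max\{1,Z\}\le\sqrt{2/Y}$.

(b) At each opening, with conditional probability at least $2^{-n}$, the hidden agents that are opened are the lowest hidden ones. If this happens $T$ times, every unopened agent is still hidden. Then $Z\ge2$, and the referee fails with probability at least $1/2$. ∎

### C. Simulating the Channel

Suppose that each signal $\omega_j$ is a measurable function of the seed, the record and one initial state $x_{o(j)}(0)$. Here the *owner* $o(j)$ is known to the referee, which can poll the owner about $\omega_j$. A receiver $i$ is *anchored* if the referee knows some $a\in N_i$ with $\omega_a\ne0$ whose owner has been opened.

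**Lemma 3.** Let $\eta>0$. With two polls and unused randomness from its seed, the referee can generate a vector for every anchored receiver $i$. Given the signals and the past, these vectors are independent, and each is within total variation distance $\eta$ of the reception (2).

*Proof.* The referee knows $\omega_a$ exactly. Let $\omega_a^\perp$ be its rotation by a right angle, and write $\omega_j=\alpha_j\omega_a+\beta_j\omega_a^\perp$ for $j\in N_i$. The owner $o(j)$ can compute $\alpha_j$ and $\beta_j$. Let $\mathbf M$ be the matrix with columns $(\alpha_j,\beta_j)'$; its column $a$ is $(1,0)'$. In this basis the reception is $\mathbf M\boldsymbol\xi$, where $\boldsymbol\xi=(\xi_{ij})_{j\in N_i}$ has a density $f$.

In the first poll, the referee obtains a positive integer $m$ such that all entries have modulus at most $m$ and every nonzero $\beta_j$ has modulus at least $1/m$. The matrices with these properties and with column $a$ equal to $(1,0)'$ form a compact set $\mathcal K_m$.

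We claim that the law of $\mathbf M\boldsymbol\xi$ is continuous on $\mathcal K_m$ in total variation. Let $\mathbf M_t\to\mathbf M$ in $\mathcal K_m$. If the second row of $\mathbf M$ vanishes, so does that of $\mathbf M_t$ for large $t$, and we delete this row. In either case $\mathbf M$ now has full row rank, because of column $a$.

Append rows to $\mathbf M$ to obtain an invertible matrix $\mathbf S$. Append the same rows to $\mathbf M_t$ to obtain $\mathbf S_t$. The densities $|\det\mathbf S_t|^{-1}f(\mathbf S_t^{-1}\cdot)$ converge in $L^1$ to $|\det\mathbf S|^{-1}f(\mathbf S^{-1}\cdot)$. This is clear for continuous compactly supported $f$, and follows in general by approximation in $L^1$. Projection onto the original rows proves the claim.

By compactness the continuity is uniform. Hence there is an integer $m'$, depending only on $m$, $\eta$, $n$ and the fading law, such that rounding all entries to the nearest multiple of $1/(mm')$ changes the law by at most $\eta$. This rounding maps $\mathcal K_m$ into itself. The second poll collects the rounded entries. The referee applies the rounded matrix to a fresh copy of $\boldsymbol\xi$ and converts back from the basis $\omega_a,\omega_a^\perp$. All receivers share the two polls. ∎

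**Theorem 1.** Let Assumption 1 hold, let $G$ be a fixed or random topology, and let $r\ge1$. For every protocol and every $T$, there is an initial vector for which max-consensus is achieved at iteration $T$ with probability at most
$$\sqrt{2(8r)^T/n}+\Pr(\rho(G)>r).$$
In particular, on a fixed topology, success probability at least $1/2$ for all initial vectors requires $T\ge\ln(n/8)/\ln(8\rho(G))$.

*Proof.* We build a referee whose seed contains $R$. If $\rho(G)>r$, it opens only empty sets. Otherwise it simulates the protocol and knows all simulated receptions, so we may take $o(j)=j$.

In each iteration it polls for the set $J=\{j:\omega_j\ne0\}$. It then opens an inclusion-minimal set $B\subseteq J$ that meets every neighborhood met by $J$. By minimality, each $j\in B$ has a receiver $i$ with $N_i\cap B=\{j\}$. So $|B|\le r$, whatever the answers were. Receivers with $N_i\cap J=\emptyset$ receive $0$. All others are anchored, and Lemma 3 supplies their receptions.

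For each initial vector, on the event $\rho(G)\le r$, the simulation can be coupled to the true execution one reception at a time. They differ with probability at most $nT\eta$.

In a last poll, the referee asks each agent whether its simulated final state equals its initial state. It names an agent that says yes, if there is one. If the initial states are distinct and the simulation achieves max-consensus, the referee succeeds. Now apply Lemma 2(a), with $\eta$ and $\delta$ so small that $nT\eta+\delta$ is absorbed when $n+1$ is replaced by $n$. ∎

For example, the complete graph has $\rho=2$, so it needs $\Omega(\log n)$ iterations although its diameter is one.

**Corollary 1.** Fix $\epsilon\in(0,1)$, assume (1) and Assumption 1, and let $T\le(1-\epsilon)\tau$. For every protocol on $G(n,p)$, there is an initial vector for which max-consensus is achieved at iteration $T$ with probability $o(1)$.

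*Proof.* Suppose first that $\tau=\tau_2$, and let $r=\lceil6p^{-1}\ln n\rceil+2$. If $\rho(G)\ge r$, there are distinct transmitters $j_1,\dots,j_r$ and distinct receivers $i_1,\dots,i_r$ such that $i_s$ is not linked to $j_t$ for $s\ne t$. At most $r$ of these ordered pairs have $i_s=j_t$, and each unordered pair occurs at most twice. Thus at least $r(r-2)/2$ links are absent, and
$$\Pr(\rho(G)\ge r)\le n^{2r}e^{-pr(r-2)/2}\le n^{-r}.$$
Since $(8r)^T\le n^{1-\epsilon+o(1)}$, Theorem 1 gives the claim.

Suppose now that $\tau=\tau_1$. Agents $1$ and $2$ are within distance $T$ with probability at most $\sum_{l=1}^Tn^{l-1}p^l\le2n^{-\epsilon}$. If they are not, $x_2(T)$ does not depend on $x_1(0)$. It is then correct for at most one of the $n$ initial vectors $(l/n,0,\dots,0)$, $1\le l\le n$. One of these vectors has success probability at most $1/n+2n^{-\epsilon}$. ∎

**Remark 1.** The vectors (3) depend on the protocol and may have extremely close entries. Our lower bounds say nothing about approximate agreement or about states from a known finite alphabet.

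## IV. An Order-Optimal Protocol for Random Topologies

### A. Key Idea

If few agents transmit, a random topology can compare all pairs of their values at once. For each pair, some agent hears these two values and no others. It vetoes the smaller one with a beep, and simultaneous beeps do not obstruct each other. In a sparse topology the values are first copied to enough relays for such agents to exist.

We apply this comparison to a random sample and flood the result. Agents whose states do not exceed it retire, so the next sample can be drawn at a higher rate.

### B. Protocol Design

Let
$$g=(p^{-1}\ln n)^{1/30},\qquad \kappa=4g^2,\qquad K=\Big\lceil\frac{\ln n}{\ln g}\Big\rceil,\qquad \Delta=2\Big\lceil\frac{\ln n}{\ln(d/8)}\Big\rceil .$$
In the *dense case*, $p>(\ln n)^{-2}$, put $\ell=0$. In the *sparse case*, $p\le(\ln n)^{-2}$, put
$$M=p^{-3/4},\qquad \ell=\lceil\ln M/\ln d\rceil,\qquad b=M^{1/\ell}\le d .$$
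Initially every agent is a *candidate*. Each phase $s=1,\dots,2K$ consists of six steps.

1. *Sampling.* Each candidate becomes a *token* for this phase with probability $q_s=\min\{1,g^{s-K}\}$. The tokens form layer $H_0$, and each holds its initial state as its value.

2. *Spreading.* For $l=1,\dots,\ell$, layer $H_{l-1}$ broadcasts its values twice. An agent that hears a unanimous value, and is not yet in a layer of this phase, joins $H_l$ with probability $b/d$ and holds that value.

3. *Comparison.* Each agent of $H_\ell$ becomes red or blue by a fair coin. The red agents broadcast twice, and then the blue agents do. An agent that hears a unanimous red value and a unanimous blue value is a *comparator*. In the next iteration, the comparators whose red value is strictly smaller beep, and every red agent that hears a beep is *vetoed*. One more iteration does the same with the colors exchanged.

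4. *Return.* For $l=\ell,\dots,1$, the vetoed agents of $H_l$ beep, and every agent of $H_{l-1}$ that hears a beep is vetoed. The tokens that are not vetoed are the *winners*.

5. *Flooding.* This step lasts $\Delta$ iterations. In the first, each winner broadcasts its value, which is also its *threshold*. Every other agent takes the first average it receives as its threshold and broadcasts it once, in the next iteration of this step.

6. *Update.* Each agent with a threshold raises its state to the threshold if the latter is larger. Vetoed tokens cease to be candidates. So does each candidate that is not a token and whose initial state is at most its threshold.

The protocol uses $T_0=2K(3\ell+6+\Delta)=O(\tau_1\tau_2)$ iterations. Since $d\cdot p^{-1}\ln n\ge n$, one of $\tau_1,\tau_2$ is at most $2$. Hence
$$T_0=O(\tau).\tag{4}$$

### C. Convergence of the System

**Proposition 1.** On any bidirectional topology, a token of largest value is never vetoed. States are nondecreasing and at most $x^*$, and some candidate always has initial state $x^*$.

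*Proof.* By unanimity, a red neighbor of a comparator holds the comparator's red value, and likewise for blue. Similarly, linked agents in consecutive layers hold the same value. So a vetoed token has a smaller value than some other token.

Thresholds are convex combinations of winners' values, which bounds the states. A candidate with initial state $x^*$ can retire only if its threshold is $x^*$. In that case some winner has value $x^*$, and this winner remains a candidate. ∎

**Lemma 4.** With high probability, $G(n,p)$ has diameter at most $\Delta$. In the dense case it also has the following property with high probability: for every set $A$ with $|A|\le\kappa$ and all distinct $a,a'\in A$, some agent $i\notin A$ has $N_i\cap A=\{a,a'\}$.

*Proof.* Explore the graph from one agent, and let $n_t$ be the number of agents at distance $t$. Suppose that the ball of radius $t$ has at most $n/2$ agents.

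If $pn_t\le1$, then $n_{t+1}$ is binomial with mean at least $dn_t/4$. So $n_{t+1}\ge dn_t/8$, except with probability $e^{-d/32}\le n^{-2}$. If $pn_t>1$, each outside agent misses the next ball with probability at most $1/e$. That ball then has more than $n/2$ agents, except with probability $e^{-\Omega(n)}$.

Growth by a factor $d/8$ cannot occur $\Delta/2$ times. By a union bound, with high probability every ball of radius $\Delta/2$ has more than $n/2$ agents. Any two such balls intersect.

In the dense case, $\kappa\le4(\ln n)^{1/5}$. Each $i\notin A$ has the required neighborhood with probability at least $p^22^{-\kappa}=n^{-o(1)}$, independently of the others. The total failure probability is at most $n^{\kappa+3}\exp(-n^{1-o(1)})=o(1)$. ∎

**Lemma 5.** In the sparse case, fix a nonempty set of at most $\kappa$ tokens and their values. Run steps 2–4 on $G(n,p)$. The winners are exactly the tokens of largest value, except with probability at most
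$$\phi:=(\kappa+1)(\ell+1)e^{-b/32}+\kappa\exp(-n^{2/5}/2)\le n^{-1/2}.$$

*Proof.* We first check that
$$\kappa\le4p^{-1/10},\qquad 4^\ell=p^{-o(1)},\qquad b\ge\min\{M,\sqrt d\},\qquad b\ge32\ln n.\tag{5}$$
The first bound uses $\ln n\le p^{-1/2}$, and the second uses $4^\ell\le4M^{\ln4/\ln d}$. If $\ell=1$, then $b=M\ge(\ln n)^{3/2}$. If $\ell\ge2$, then $b\ge d^{1-1/\ell}\ge\sqrt d$, which suffices when $d\ge(\ln n)^4$. For smaller $d$ we have $(\ln d)/\ell\le(\ln d)^2/\ln M=o(1)$, so $b\ge d/2\ge32\ln n$. This proves (5), and $\phi\le n^{-1/2}$ follows.

For a token $a$, put $H_0(a)=\{a\}$. Let $H_{l+1}(a)$ consist of the agents of $H_{l+1}$ that have exactly one neighbor in $H_l$, this neighbor lying in $H_l(a)$. We show inductively that, for all tokens $a$,
$$|H_l|\le\kappa(2b)^l,\qquad |H_l(a)|\ge(b/4)^l .\tag{6}$$
While (6) holds, the layers contain at most $2\kappa2^\ell M=o(1/p)$ agents in total.

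To find $H_{l+1}$, expose the links between $H_l$ and the agents outside $H_0\cup\dots\cup H_l$. None of these links has been exposed before. Given the past, $|H_{l+1}|$ is binomial with mean at most $b|H_l|$. Also, $|H_{l+1}(a)|$ is binomial with mean at least
$$(1-o(1))\,n\,|H_l(a)|\,p(1-p)^{|H_l|}\,\frac bd\ \ge\ \frac b2|H_l(a)| .$$
So the induction step fails with probability at most $e^{-b/3}+\kappa e^{-b/16}$.

Fix a token $a^*$ of largest value. Except with probability $\kappa e^{-b/32}$, at least a quarter of $H_\ell(a^*)$ is blue, and at least a quarter of $H_\ell(a)$ is red for every token $a$ of smaller value.

Now expose the links between $H_\ell$ and the at least $n/2$ agents outside all layers. Consider the event that a given outside agent has exactly two neighbors in $H_\ell$, a red one in $H_\ell(a)$ and a blue one in $H_\ell(a^*)$. Its probability is at least
$$(pM4^{-\ell-1})^2(1-p)^{|H_\ell|}=p^{1/2+o(1)}\ge n^{-3/5}.$$
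These events are independent for different outside agents. So such an agent exists for every smaller token $a$, except with probability $\kappa\exp(-n^{2/5}/2)$. It is a comparator, and its veto travels through $H_\ell(a),\dots,H_0(a)$ to $a$. Tokens of largest value win by Proposition 1. ∎

**Theorem 2.** Assume (1) and Assumption 1. For every initial vector fixed independently of the topology, the protocol achieves max-consensus on $G(n,p)$ at iteration $T_0=O(\tau)$ with high probability. By Corollary 1, this order is optimal.

If moreover $np\ge n^{1/4}$, then with high probability the topology is such that the success probability on it is $1-o(1)$ uniformly over all initial vectors.

*Proof.* In the dense case, fix a topology with the properties of Lemma 4. In a phase with at most $\kappa$ tokens, every token whose value is smaller than that of a token of the other color is then vetoed.

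In the sparse case, we first study a *reference run*. It uses the same sampling coins as the protocol. Its winners are exactly the tokens of largest value, and every agent gets this value as its threshold. A phase without tokens changes nothing. The reference run does not involve the topology, and it also satisfies Proposition 1.

*The number of tokens.* In either setting, let $C_s$ and $A_s$ be the sets of candidates and tokens in phase $s$. For $s<K$, put $m_s=\lceil g/q_s\rceil$. If $|C_s|\ge m_s$, select $m_s$ candidates with the largest initial states, and let $\theta$ be the smallest of these states.

Except with probability $2e^{-g/2}$, the selected candidates include a token, and in the dense case a token of each color. If so, and if $|A_s|\le\kappa$, then all winners' values and all thresholds are at least $\theta$. Only tokens and candidates with initial state above $\theta$ can remain. Hence
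$$|C_{s+1}|\le m_s-1+|A_s|\le g/q_s+|A_s|.\tag{7}$$
This bound is trivial if $|C_s|<m_s$.

Given the past, $|A_s|$ is binomial with mean $q_s|C_s|$, which is at most $g$ for $s=1$. Suppose that $|A_s|\le3g^2$, that (7) holds, and that $s+1<K$. Then $q_{s+1}\le1/g$, and the mean of $|A_{s+1}|$ is at most $g^2+3g\le\frac32g^2$. By induction, (7) and $|A_s|\le3g^2$ hold for all $s<K$, except with probability
$$K\big(2e^{-g/2}+e^{-g^2/2}\big)=o(1).$$
Here we used $g\ge(\ln n)^{1/30}$ and $K=O(\ln n)$. Now (7) gives $|C_K|\le4g^2$. So, with high probability, every phase has at most $\kappa$ tokens.

*Dense case.* From phase $K$ on, all candidates are tokens, and one of them has value $x^*$. In each such phase, each token of smaller value is vetoed with probability at least $1/2$. Except with probability $\kappa2^{-K}=o(1)$, all tokens of phase $2K$ have value $x^*$. This phase floods $x^*$ to every agent.

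*Sparse case.* Condition on the sampling coins, and apply Lemma 5 to each nonempty token set of the reference run. The total failure probability is at most $2K\phi=o(1)$. If no failure occurs and the diameter is at most $\Delta$, induction on the phases shows that the protocol agrees with the reference run. In phase $K$ all candidates are tokens, so every threshold equals $x^*$.

*Uniformity.* The dense case was already analyzed on a fixed topology. In the sparse case, the outcome of steps 2–4 depends on the token values only through their order, including ties. There are at most $n^{3\kappa}$ choices of a token set of size at most $\kappa$ together with such an order.

By (5), we have both $\kappa\ln n\le4p^{-3/5}=o(M)$ and $\kappa\ln n=o(n^{1/8})$. If $d\ge n^{1/4}$, it follows that $\kappa\ln n=o(b)$, and hence $n^{3\kappa}\phi\le n^{-2}$. By Markov's inequality, with probability at least $1-1/n$ the topology is such that every one of these choices has conditional failure probability at most $1/n$. On such a topology, if its diameter is at most $\Delta$, the preceding argument applies to all initial vectors. ∎

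### D. Comparison with the Benchmark Protocols

**Proposition 2.** Assume (1) and Assumption 1. There is an initial vector for which every protocol satisfying (P1) and (P2) needs more than $np/(4\ln n)$ iterations on $G(n,p)$, with high probability.

*Proof.* Let $w=\lceil3p^{-1}\ln n\rceil$ and $T=\lfloor(n-1)/w\rfloor\ge np/(4\ln n)$. Except with probability $n^2(1-p)^{w-1}\le2/n$, every agent has a neighbor in each block $\{kw+1,\dots,(k+1)w\}$, $0\le k<T$.

Choose $\gamma\in(0,1)$ so small that, with probability at least $1-1/n$, we have $\xi_{ij}(k)>\gamma\sum_{l\in N_i}\xi_{il}(k)$ for all $i$, all $j\in N_i$ and all $k<T$. Set $x_j(0)=1-\gamma^j$.

We claim that at iteration $k\le T$ the agents $j>kw$ still have their initial states, while all other states are below $1-\gamma^{kw+1}$. This is trivial for $k=0$. If it holds for $k<T$, then by (P2) every agent $i$ hears an unchanged agent of block $k$. Therefore $1-u_i(k)>\gamma^{(k+1)w+1}$, and (P1) gives the claim for $k+1$. Finally, $x_1(T)<1-\gamma^{Tw+1}\le x^*$. ∎

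The table gives the resulting numbers of time slots for worst-case initial states.

| Topology | Standard approach | Protocols of [1] | Optimum |
|---|---|---|---|
| $p=n^{-\alpha}$, fixed $0<\alpha<1$ | $\Theta(n)$ | $\Omega(n^{1-\alpha}/\ln n)$ | $\Theta(1)$ |
| $p=1/2$ | $\Theta(n)$ | $\Omega(n/\ln n)$ | $\Theta(\ln n/\ln\ln n)$ |

The comparison is asymptotic, and our constants are large. It does not contradict the simulations in [1], which use random initial states and at most 100 agents.

## V. Guaranteed Deadlines

Theorem 2 allows a small probability of failure. We now show that, without it, constant time is impossible on every topology. A protocol has *deadline* $T$ if, for every initial vector, it achieves max-consensus at iteration $T$ with probability one.

### A. Lower Bound

**Theorem 3.** Under Assumption 1, every protocol with deadline $T$ on a fixed topology $G$ satisfies
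$$T\rho(G)\ge n-1\qquad\text{and}\qquad T\ge\log_2\log_3(3n).$$

*Proof.* The referee of Theorem 1, with $r=\rho(G)$, fails with probability at most $nT\eta$ on every vector with distinct entries. If $T\rho(G)\le n-2$, it always leaves two agents unopened. For small $\eta$ and $\delta$, this contradicts Lemma 2(b).

For the second bound we use a different referee. At iteration $k$, let $I_k$ be the set of unopened agents. The referee maintains a map $o:\mathcal N\to\mathcal N$ such that the simulated view of each agent $j$ is a measurable function of the seed, the record and $x_{o(j)}(0)$. Initially $I_0=\mathcal N$ and $o(j)=j$.

The referee first polls the owners to find $J=\{j:\omega_j\ne0\}$. Put $O_i=\{o(j):j\in N_i\cap J\}$. It forms a conflict graph on $I_k$, to which each receiver $i$ with $\emptyset\ne O_i\subseteq I_k$ contributes at most one edge:

- if $|O_i|\ge2$, an edge between two elements of $O_i$;
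- if $O_i=\{c\}$ and $o(i)\in I_k\setminus\{c\}$, an edge between $c$ and $o(i)$.

Let $I_{k+1}$ be a largest independent set of this graph. The referee opens $I_k\setminus I_{k+1}$. Each receiver $i$ is now in one of three situations.

1. If $O_i=\emptyset$, its reception is $0$.
2. If $O_i$ contains an opened agent, then $i$ is anchored. Lemma 3 supplies a reception that is known to the referee.
3. Otherwise, independence forces $O_i=\{c\}$ for some $c$, and $o(i)$ is either $c$ or opened. Define the reception by (2), with fresh coefficients from the seed. The whole view of $i$ is then a function of the seed, the record and $x_c(0)$. After the iteration, set $o(i)=c$.

Thus the invariant is preserved. The final poll of Theorem 1 is answered by the owners. As before, the referee fails with probability at most $nT\eta$ on every vector with distinct entries.

By Turán's theorem, a graph with $m$ nodes and $e$ edges has an independent set of size at least $m^2/(2e+m)$. So $|I_{k+1}|\ge|I_k|^2/(3n)$, whatever the answers were, and
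$$|I_T|\ge3n\cdot3^{-2^T}.$$
If $T<\log_2\log_3(3n)$, then $|I_T|\ge2$. This again contradicts Lemma 2(b). ∎

### B. A Matching Topology

The following construction implements Valiant's tournament [11].

**Theorem 4.** For large $n$, there is a bidirectional topology with at most $2n$ links on which a deterministic protocol achieves max-consensus within $21\lceil\log_2\log_2n\rceil+3$ iterations. The agents have preassigned roles. The protocol is correct for all initial vectors and all positive fading coefficients.

*Proof.* Let $\Lambda=\lceil\log_2\log_2n\rceil$, and let $Q$ be the largest power of two with $Q\le n/(4\Lambda)$.

Choose $m_0=Q/2$ agents as *heads*. Distribute the other agents evenly among the heads as their *members*, at most $16\Lambda$ per head. A head is linked to its members and to no one else. In all these stars in parallel, the members broadcast one after another. Each head then passes the maximum of its star to one designated member, called a *holder*. This takes at most $16\Lambda+1$ iterations.

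Stage $t=0,1,\dots$ starts with $m_t>1$ holders, divided into groups of size $s_t=\min\{Q/m_t,m_t\}$. For each ordered pair $(a,a')$ of distinct holders in a group, take an unused member as a *helper*. Link it to $a$ and to the helper of $(a',a)$. For each group, take an unused member as a *collector*, and link it to all holders of the group. The stage has four iterations, in which all agents not mentioned are silent.

1. The holders broadcast. The helper of $(a,a')$ hears only $a$.
2. The helpers broadcast what they heard. The helper of $(a,a')$ obtains the value of $a'$.
3. The helper of $(a,a')$ beeps if the value of $a$ is strictly smaller.
4. The holders that heard no beep broadcast. Each collector hears only copies of its group's maximum, and so obtains it exactly.

The $m_{t+1}=m_t/s_t$ collectors are the next holders. As long as $m_t>1$, we have $m_t=Q/2^{2^t}$. Hence there are at most $\Lambda$ stages. Each uses at most $m_ts_t\le Q$ new members, so at most $n/4$ are needed in total, and these are available.

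The last collector holds $x^*$ and is within distance $\Lambda+2$ of every agent. It floods $x^*$, which arrives exactly because all broadcast values are equal. The total time is at most $(16\Lambda+1)+4\Lambda+(\Lambda+2)$. The number of links is at most $n+\frac32\Lambda Q+Q\le2n$. ∎

## VI. Conclusion

For exact max-consensus on real states over the noiseless two-slot fading channel, we have found the optimal order of the convergence time in two settings. On $G(n,p)$ in the range (1), with initial states independent of the topology and success with high probability, it is $\max\{\tau_1,\tau_2\}$. The first term reflects distances and the second reflects spatial reuse. With a guaranteed deadline and a freely chosen topology, it is $\log\log n$.

We have not determined the leading constants. We also leave open whether Theorem 2 holds for $np<n^{1/4}$ when the initial states are chosen after the topology, and what the optimal time is on random geometric networks.

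## References

[1] F. Molinari, N. Agrawal, S. Stańczak and J. Raisch, "Max-consensus over fading wireless channels," arXiv:2005.05629, 2020.

[2] B. M. Nejad, S. A. Attia and J. Raisch, "Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies," *Int. Symp. on Information, Communication and Automation Technologies*, 2009.

[3] M. Goldenbaum, H. Boche and S. Stańczak, "Harnessing interference for analog function computation in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] F. Molinari, S. Stańczak and J. Raisch, "Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems," arXiv:1805.06724, 2018.

[5] O. Abari, H. Rahul and D. Katabi, "Over-the-air function computation in sensor networks," arXiv:1612.02307, 2016.

[6] N. Agrawal, M. Frey and S. Stańczak, "A scalable max-consensus protocol for noisy ultra-dense networks," arXiv:1903.02885, 2019.

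[7] I. Bjelaković, M. Frey and S. Stańczak, "Distributed approximation of functions over fast fading channels with applications to distributed learning and the max-consensus problem," arXiv:1907.03777, 2019.

[8] K. Censor-Hillel, E. Kantor, N. Lynch and M. Parter, "Computing in additive networks with bounded-information codes," arXiv:1508.03660, 2015.

[9] C. U. Martel, "Maximum finding on a multiple access broadcast network," *Inform. Process. Lett.*, vol. 52, 1994.

[10] R. Elsässer and L. Gąsieniec, "Radio communication in random graphs," *J. Comput. System Sci.*, vol. 72, 2006.

[11] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, 1975.

[12] Y. Shiloach and U. Vishkin, "Finding the maximum, merging, and sorting in a parallel computation model," *J. Algorithms*, vol. 2, 1981.

[13] R. Reischuk, "Probabilistic parallel algorithms for sorting and selection," *SIAM J. Comput.*, vol. 14, 1985.

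[14] F. E. Fich, F. Meyer auf der Heide, P. Ragde and A. Wigderson, "One, two, three … infinity: Lower bounds for parallel computation," *ACM Symp. on Theory of Computing*, 1985.

[15] S. Moran, M. Snir and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. ACM*, vol. 32, 1985.

[16] A. M. Farley and N. Shacham, "Senders in broadcast networks: Open-irredundancy in graphs," *Congr. Numer.*, vol. 38, 1983.
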